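# Benign Overfitting Is Necessary for Deep Neural Networks under Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely wide deep ReLU networks trained with the logistic loss, from the standard Gaussian initialization, on a two-cluster mixture with label noise rate $\eta$. Zhu et al. (2023) argued that such networks approach the Bayes error at a rate exponential in the square of the number of SGD steps. We determine which rate is possible. For every sample size polynomial in the dimension, SGD with bounded steps and bounded training loss has excess error at least $\exp(-C\log^2(e+t))$, where $t$ is the number of epochs times the step size. We match this bound by computing the exact high-dimensional learning curve of gradient flow, for sample sizes between consecutive powers of the dimension. Its excess error decays as $\exp(-(c+o(1))\log^2t)$ with an explicit $c$, and $c\sim(1-2\eta)^2L^2/(9\pi^2)$ for large depth $L$. In this regime, the network reaches the Bayes error **if and only if** its training error on the noisy labels tends to zero.

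## 1 Introduction

Results on benign overfitting show that fitting noisy labels need not damage the test error (Bartlett et al., 2020; Chatterji and Long, 2021; Frei et al., 2022). Zhu et al. (2023) brought this question to deep ReLU networks under lazy training. Their Theorem 1 bounds the test error after $n$ SGD steps by the noise rate plus a term they interpret as exponentially small in $n^2$. A separate theorem shows that a much later iterate fits the training set. Together these suggest that the network becomes Bayes-optimal within one epoch and memorizes the noise afterwards.

The same paper has a term for *initialization noise* in its regression bound, but none in its classification bound. This leads to our question: *what does initialization noise cost in classification, and how fast can lazy training remove it?*

The answer reverses the order of events. Polynomially many samples cannot cancel the high-degree part of the random initial function, which acts as Gaussian noise at each test point. The network can overcome this noise only with large outputs. But flipped training labels keep the outputs bounded until they are memorized. Memorization therefore has to come first.

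### 1.1 Contributions and technical challenges

- Theorem 1 gives lower bounds on the test error at every polynomial sample size. It covers general lazy training rules, multi-pass SGD, and the one-pass algorithm of Zhu et al. (2023).
- Theorem 2 computes the limiting test error of gradient flow at every positive time. It shows that the exponent $\log^2t$ of Theorem 1 is sharp, and identifies the constant and its dependence on depth.
- Corollary 1 shows that overfitting is necessary and sufficient for gradient flow to reach the Bayes error.

**Technical challenges.** The main difficulty is Theorem 2. The logistic flow has no closed form, and a growing number of its directions evolve much faster than memorization does. Since the loss grows only linearly, it controls the training outputs in $\ell^1$, where the usual projection estimates do not apply. We prove a balancing lemma that cancels the effect of the label noise on all fast directions through a perturbation that is small in $\ell^\infty$. The same lemma supplies a positive dual certificate, which controls the flow at arbitrarily late times.

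### 1.2 Related work

**Benign and necessary overfitting:** Chatterji and Long (2021) and Frei et al. (2022) show that interpolation can be harmless on noisy mixtures. Memorization is known to be necessary for long-tailed distributions (Feldman, 2020) and for optimal prediction in over-parameterized linear regression (Cheng et al., 2022). In our problem, a linear classifier is asymptotically optimal without memorizing, so the necessity comes from the network's initialization. In the other direction, Ji et al. (2021) prove that early-stopped shallow networks with a small output scale are consistent. Boncoraglio and Zdeborová (2026) study when early stopping helps kernel gradient flow, and report experiments where the best test error follows memorization.

**Initialization noise:** Zhang et al. (2020) and Chen et al. (2024) quantify the harm caused by the initial function in squared-loss regression. Initialization can also delay generalization until weight decay removes its effect (Lyu et al., 2023; Xu et al., 2026). We use no weight decay: the initial noise remains, and the margin outgrows it.

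**Neural Tangent Kernel (NTK) in high dimension:** We borrow the splitting of a kernel into a low-rank part and a nearly diagonal part from Ghorbani et al. (2021). The closest result to Theorem 2 is that of Ghosh et al. (2021), for the squared loss and zero initialization. There the test error stays constant while the training error falls to zero, and the authors note that classification may behave differently. Logarithmic margin growth on a fixed dataset is due to Soudry et al. (2018), and equalization of training margins in high dimension appears in Muthukumar et al. (2021). To our knowledge, the logistic learning curve below and the resulting equivalence are new.

## 2 Problem Settings

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. Limits are as $d\to\infty$ unless stated otherwise. The symbols $O_P,o_P$ denote orders in probability. The logistic loss is $\ell(s)=\log(1+e^{-s})$, and $g(s)=-\ell'(s)=1/(1+e^s)$.

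Let $P$ be the law of $(x,y)$, and $P_n$ the empirical law of $n$ independent training pairs. Define
$$\mathrm{err}(f)=P(yf(x)\le0),\qquad \mathcal L(f)=\mathbb E_P\,\ell(yf(x)).$$
Their counterparts under $P_n$ are $\widehat{\mathrm{err}}$ and $\hat{\mathcal L}$. Note that $\widehat{\mathrm{err}}\le\hat{\mathcal L}/\log2$.

### 2.2 Network

We use the network of Zhu et al. (2023). It is a bias-free, fully connected ReLU network of width $m$ and fixed depth $L\ge3$. Hidden weights are initialized as $\mathcal N(0,2/m)$ and output weights as $\mathcal N(0,1)$. Inputs have unit norm. Put
$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2},$$
and let $\rho_0(u)=u$ and $\rho_{l+1}=\kappa_1\circ\rho_l$. Define
$$Q=\rho_{L-1},\qquad K=\frac1{L-1}\sum_{l=0}^{L-2}\rho_l\prod_{j=l}^{L-2}\kappa_0(\rho_j).$$

Our model is the standard lazy limit $m\to\infty$, taken before all other limits (Jacot et al., 2018; Lee et al., 2019). In it, the initial function $f_0$ is a centered Gaussian process with covariance $Q(\langle x,x'\rangle)$, independent of the data. The tangent kernel divided by $(L-1)m/2$ becomes $K(\langle x,x'\rangle)=\langle\varphi(x),\varphi(x')\rangle$, with $\|\varphi(x)\|=1$. The trained network is
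$$f_w(x)=f_0(x)+\langle w,\varphi(x)\rangle .$$

Appendix A verifies that the Taylor coefficients of these kernels satisfy
$$0\le Q_j\le2\pi L\,K_j,\qquad \sum_jK_j=\sum_jQ_j=1,\qquad Q_1>0,\qquad Q\text{ is not a polynomial}.\tag{1}$$
We use nothing else about $K$. In particular, the results also hold for $((L-1)K+Q)/L$, which trains the output layer at the same scale as the others.

### 2.3 Optimization algorithm

Training starts from $w_0=0$. An SGD step of size $\alpha_j=2a_j/((L-1)m)$ on example $i$ becomes
$$w_j=w_{j-1}+a_j\,g\big(y_if_{w_{j-1}}(x_i)\big)\,y_i\varphi(x_i).\tag{2}$$
We call $a_j$ the step size and $\frac1n\sum_ja_j$ the training time. The small-step limit is the gradient flow
$$\dot w_t=\sum_{i=1}^ng\big(y_if_t(x_i)\big)\,y_i\varphi(x_i),\qquad f_t:=f_{w_t}.\tag{3}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by the training set, the values $f_0(x_1),\dots,f_0(x_n)$, and an independent random seed. A *lazy rule* is any $\mathcal F$-measurable choice of $w$. Both (2) and (3) are lazy rules. Their sample order, step sizes and stopping time may depend on $\mathcal F$.

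## 3 Lower Bounds on Binary Classification

### 3.1 Data generation process

We use the mixture model of Chatterji and Long (2021) and Zhu et al. (2023), with normalized inputs. Log-concavity is not needed.

1. Draw $\tilde y$ uniformly from $\{\pm1\}$.
2. Independently draw $z\in\mathbb R^d$ with independent, mean-zero coordinates of sub-Gaussian norm at most one. We require $\mathbb E\|z\|^2\ge\kappa d$ for a fixed $\kappa>0$.
3. Set $x=(z+\tilde y\mu)/\|z+\tilde y\mu\|$, where $\mu\neq0$. If the denominator vanishes, set $x=\mu/\|\mu\|$.
4. Set $y=\xi\tilde y$, where $\xi$ is an independent sign with $\mathbb P(\xi=-1)=\eta$.

The noise rate $\eta\in(0,\frac12)$ is fixed, and we write $\theta=1-2\eta$. If $\|\mu\|\to\infty$, the Bayes error tends to $\eta$, as does the error of the linear classifier $\langle\mu,x\rangle$.

### 3.2 Assumptions

**Assumption 1.** We have $n\le d^{C_0}$ for a fixed $C_0$, and
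$$\gamma_d:=\frac{\|\mu\|^2}{\|\mu\|^2+\mathbb E\|z\|^2}\to\gamma\in[0,1).$$

**Remark:** This allows $\|\mu\|$ to be any constant multiple of $\sqrt d$, so the clusters may be very well separated.

### 3.3 Theoretical guarantees

**Theorem 1.** Under Assumption 1, there is $C=C(L,\eta,\gamma,C_0)$ such that the following hold for all sufficiently large $d$.

**(a)** If a lazy rule satisfies $\hat{\mathcal L}(f_w)\le A$ and $\|w\|\le B\sqrt n$ with probability at least $1/2$, then
$$\mathbb E\,\mathrm{err}(f_w)\ge\eta+\exp\big(-C(1+A+B)^2\big).$$

**(b)** Run SGD with steps at most $a$, or gradient flow (put $a=0$), for time at most $t$. If $\hat{\mathcal L}(f_w)\le A$ with probability at least $3/4$, then
$$\mathbb E\,\mathrm{err}(f_w)\ge\eta+\exp\big(-C(A+a+\log(e+t))^2\big).$$
For gradient flow, the hypothesis always holds with $A=8$.

**(c)** One pass of SGD through examples $1,\dots,n$ with constant step $a>0$ satisfies
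$$\mathbb E\,\mathrm{err}(f_{w_n})\ge\eta+\exp\big(-C(1+a\log(en))^2\big).$$

**Remark:** Part (c) concerns Algorithm 1 of Zhu et al. (2023), with steps measured in units where the tangent kernel has order one. Its excess error is at least a constant when $a=O(1/\log n)$, and at least $\exp(-O(\log^2n))$ when $a=O(1)$. This rules out an $\exp(-\Theta(n^2))$ rate for bounded steps in the lazy limit. Their displayed bound also involves the Lipschitz constant of the trained network, and it is its interpretation as such a rate that fails.

The discrepancy comes from their Lemma 4, which asserts linear growth of the mean margin. Its proof takes the factor $g(y_if(x_i))$ outside the average over clean and flipped labels. That factor is larger on flipped examples, and the two contributions can cancel. This cancellation is the last equation in (6) below.

### 3.4 Proof of Theorem 1

We use the standard symmetrization and contraction bound (Ledoux and Talagrand, 1991, Theorem 4.12). Suppose $\psi(x,y,s)$ is $1$-Lipschitz in $s$, vanishes at $s=0$, and is independent of the training set. It may depend on $f_0$. Then
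$$\mathbb E\sup_{\|w\|\le B\sqrt n}\big|(P-P_n)\,\psi(x,y,\langle w,\varphi(x)\rangle)\big|\le4B.\tag{4}$$

The next three lemmas are proved in Appendix B. The first says that a nearly optimal test error forces a large test loss.

**Lemma 1.** Let $(x,\tilde y)$ have any law with $\|x\|=1$, and flip labels independently at rate $\eta$. Suppose that, with probability at least $7/8$, the $Q$-Gram matrix of $n+1$ independent inputs has minimum eigenvalue at least $\sigma_0^2>0$. Then for every lazy rule and every $E\in\mathcal F$ with $\mathbb P(E)\ge\frac12$,
$$\mathbb E\,\mathrm{err}(f_w)\ge\eta+\frac\theta4\,\Phi\Big(-\frac{8\,\mathbb E[\mathcal L(f_w)1_E]}{\eta\sigma_0}\Big).$$

**Lemma 2.** Under Assumption 1, there is $c_0=c_0(L,\gamma,C_0)>0$ such that, with probability tending to one, the $K$- and $Q$-Gram matrices of $n+1$ independent inputs have minimum eigenvalue at least $c_0$.

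**Lemma 3.** Let $\lambda_0>0$ be the minimum eigenvalue of the training $K$-Gram matrix. Put $F^2=P_nf_0^2$ and $R=\log(e+t)$. The algorithms in Theorem 1(b) satisfy
$$\|w\|\le4\sqrt{n/\lambda_0}\,(R+a+F).$$
Gradient flow also satisfies $\hat{\mathcal L}(f_t)\le2(R+F)^2/(\lambda_0t)$.

*Proof of Theorem 1.* Lemma 2 allows us to apply Lemma 1 with $\sigma_0^2=c_0$.

For (a), let $E$ be the event in the hypothesis. Since $\ell$ is $1$-Lipschitz and $\mathbb Ef_0(x)^2=1$, we have $\mathbb E|\mathcal L(f_0)-\hat{\mathcal L}(f_0)|\le1$. Applying (4) to $\psi=\ell(yf_0(x)+ys)-\ell(yf_0(x))$ gives
$$\mathbb E[\mathcal L(f_w)1_E]\le A+4B+1 .$$
Lemma 1 and the Gaussian tail lower bound prove (a).

For (b), we have $\mathbb P(F>3)\le1/9$. By Lemmas 2 and 3, the hypothesis of (a) holds with $B=4(R+a+3)/\sqrt{c_0}$. Along gradient flow the training loss decreases, and $\mathbb E\hat{\mathcal L}(f_0)\le2$. Markov's inequality therefore permits $A=8$.

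For (c), we use the last-iterate argument of Shamir and Zhang (2013). Put $h_j=\mathbb E\mathcal L(f_{w_j})$, and append one step on a fresh example. For $i\le j\le n$, convexity gives
$$\mathbb E\|w_{j+1}-w_i\|^2\le\mathbb E\|w_j-w_i\|^2-2a(h_j-h_i)+a^2 .$$
Let $U_l$ be the mean of the last $l$ terms of $h_0,\dots,h_n$. Summing with $i=n-l$ gives $U_{l+1}\le h_{n-l}+a/2$. Hence
$$lU_l=(l+1)U_{l+1}-h_{n-l}\le lU_{l+1}+a/2 .$$
It follows that $h_n=U_1\le h_0+\frac a2(2+\log n)\le2+a\log(en)$. Apply Lemma 1 with $E$ the whole space. ∎

## 4 The Exact Learning Curve

We now show that the dependence on $t$ in Theorem 1(b) is attained.

### 4.1 Assumptions

**Assumption 2.** For a fixed integer $k\ge0$,
$$d^k\log^6d\le n=o(d^{k+1}),\qquad\|\mu\|\to\infty,\qquad n\|\mu\|^2/d\to\infty .$$

**Remark:** The last condition follows from the others when $k\ge1$.

### 4.2 The limiting dynamics

The network enters the limit through two numbers:
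$$\lambda=1-\sum_{q=0}^k\frac{K^{(q)}(\gamma)}{q!}(1-\gamma)^q,\qquad\sigma^2=1-\sum_{q=0}^k\frac{Q^{(q)}(\gamma)}{q!}(1-\gamma)^q.\tag{5}$$
Each equals the corresponding sum over $q>k$, so both are positive by (1). Here $\lambda$ is the speed of memorization, and $\sigma^2$ is the variance of the part of $f_0$ that training does not cancel.

Let $G\sim\mathcal N(0,1)$ be independent of $\xi$. Define a scalar $s_t$ and a function $c_t(\xi,G)$, with $c_0=0$, by
$$M_t=\xi s_t+\sigma G+\lambda c_t,\qquad\dot c_t=g(M_t),\qquad\mathbb E[\xi\,g(M_t)]=0.\tag{6}$$
Appendix C shows that this system has a unique solution, with $0\le c_t\le t$ and $s_t$ being $\lambda$-Lipschitz. The three terms of $M_t$ represent the signal, the initialization noise and the memorized part of a training margin.

### 4.3 Generalization error along gradient flow

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $t_d$ be deterministic times.

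**(a)** If $t_d\to t\in(0,\infty)$, then in probability
$$\mathrm{err}(f_{t_d})\to\eta+\theta\,\Phi(-s_t/\sigma).$$
The empirical law of the margins $y_if_{t_d}(x_i)$ converges weakly, in probability, to the law of $M_t$.

**(b)** If $t_d\to\infty$ at any speed, then $\hat{\mathcal L}(f_{t_d})=t_d^{-1+o_P(1)}$, and in probability
$$\mathbb E_{x,\tilde y}\Big|\frac{f_{t_d}(x)}{\log t_d}-\theta\tilde y\Big|\to0,\qquad\mathrm{err}(f_{t_d})\to\eta .$$

**(c)** As $t\to\infty$, we have $s_t\sim\theta\log t$. The limiting excess error in (a) is therefore
$$\exp\Big(-(1+o(1))\,\frac{(1-2\eta)^2}{2\sigma^2}\,\log^2t\Big).$$
For fixed $k$ and $\gamma$, we have $\sigma^2\sim9\pi^2/(2L^2)$ as $L\to\infty$.

**Corollary 1.** Let $t_d\ge0$ be deterministic. Under Assumption 1, if $\mathrm{err}(f_{t_d})\to\eta$ in probability, then $\hat{\mathcal L}(f_{t_d})\to0$ in probability. If Assumption 2 also holds, the following are equivalent:

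1. $\mathrm{err}(f_{t_d})\to\eta$ in probability.
2. $\widehat{\mathrm{err}}(f_{t_d})\to0$ in probability.
3. $t_d\to\infty$.

**Remark:** The limiting curve depends on the sample size only through $k$, and on the separation only through $\gamma$. Depth helps by suppressing initialization noise. For large $L$, the constant in the exponent is asymptotic to $(1-2\eta)^2L^2/(9\pi^2)$, whatever $k$ and $\gamma$ are.

**The role of initialization:** If $f_0$ is replaced by zero, the proof of (a) applies with $\sigma=0$ and gives $\tilde yf_t(x)\to s_t$ in probability. In that case (6) forces $M_t(+1)>M_t(-1)$ and $c_t(+1)\le c_t(-1)$, so $s_t>0$. Every fixed positive stopping time is then Bayes-optimal. The need to overfit is caused by the initial function.

### 4.4 Proof sketch of Theorem 2

Let $v=v(x)=\langle x,\mu\rangle/\|\mu\|$, and let $x^\perp$ be the component of $x$ orthogonal to $\mu$. With $K_{pq}=\binom{p+q}{p}K_{p+q}$, choose the feature map
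$$\varphi(x)=\big(\sqrt{K_{pq}}\;v^p\,(x^\perp)^{\otimes q}\big)_{p,q\ge0}.$$
Split it orthogonally as $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$. The low part contains the indices $q\le k$ and $p\le\lceil\log^2d\rceil$, so its dimension is $N=O(d^k\log^2d)$. This gives $K=K_{\rm lo}+K_{\rm hi}$, and likewise $Q=Q_{\rm lo}+Q_{\rm hi}$.

**Lemma 4.** Let Assumption 1 hold, and fix any $k\ge0$. For independent inputs $x,x'$ and fixed $\delta>0$,
$$\mathbb EK_{\rm hi}(x,x')^2=O(d^{-k-1}),\qquad\mathbb P\big(|K_{\rm hi}(x,x)-\lambda|>\delta\big)\le e^{-\Omega(d)}.$$
The same holds for $Q_{\rm hi}$ with $\sigma^2$ in place of $\lambda$.

If Assumption 2 also holds, the training Gram matrices satisfy
$$\mathbb E\|\mathbf K_{\rm hi}-\lambda I\|_F^2+\mathbb E\|\mathbf Q_{\rm hi}-\sigma^2I\|_F^2=o(n),\tag{7}$$
and there is a deterministic $\nu$ with $\|\nu\|^2=o(n)$ and $\mathbb E(\langle\nu,\varphi(x)\rangle-\tilde y)^2\to0$.

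The next two lemmas use both assumptions.

**Lemma 5.** We can write $f_0=\langle w_{\rm lo},\varphi\rangle+f_{\rm hi}$, where $\mathbb E\|w_{\rm lo}\|^2=o(n)$ and $f_{\rm hi}$ is a centered Gaussian process with covariance $Q_{\rm hi}$, independent of the data. There are independent standard Gaussians $G_1,\dots,G_n$, independent of the training and test data, with
$$\mathbb E\sum_i\big(y_if_{\rm hi}(x_i)-\sigma G_i\big)^2=o(n).$$

Call a random vector $\varepsilon\in\mathbb R^n$ *centered* if, given $(x_i,\tilde y_i)_{i\le n}$, its entries are independent, have mean zero and are bounded by a fixed constant. Test points are independent of the training data and $\varepsilon$. Put
$$S\varepsilon=\sum_i\varepsilon_i\varphi_{\rm hi}(x_i).$$

**Lemma 6 (Balancing).** Uniformly over centered vectors with a common bound, $\mathbb E\|S\varepsilon\|^2=O(n)$ and
$$\mathbb E\sum_i\big(\langle S\varepsilon,\varphi(x_i)\rangle-\lambda\varepsilon_i\big)^2=o(n),\qquad\mathbb E\langle S\varepsilon,\varphi(x)\rangle^2=o(1).\tag{8}$$
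Moreover, there is a matrix $H$, depending only on the training inputs, such that
$$\mathbb E\|H\varepsilon\|_\infty=o(1),\qquad\mathbb E\Big\|\sum_i(\varepsilon-H\varepsilon)_i\,\varphi(x_i)-S\varepsilon\Big\|^2=o(n).\tag{9}$$

To prove Theorem 2, we compare the flow with a path that cancels $w_{\rm lo}$, carries the signal along $\nu$, and memorizes through $S$. The constraint in (6) makes its memorization coefficients centered. By (9), this path nearly solves (3), and convexity keeps the true flow close to it. Appendix D gives the full proof.

## 5 Conclusion and limitations

Lazy gradient flow from the standard initialization reaches the Bayes error on noisy mixtures only by memorizing the noise. Its limiting excess error decays as $\exp(-\Theta(\log^2t))$. SGD with bounded steps and bounded training loss cannot improve the order of this exponent.

All results concern the infinite-width limit, and we give no quantitative width requirement. The exact rate takes $d\to\infty$ before $t\to\infty$, whereas Theorem 1 holds for all $t$ at each large $d$. Theorem 2 excludes sample sizes $n\asymp d^k$ and weak signals with $n\|\mu\|^2=O(d)$, although Theorem 1 covers both. Unbounded step sizes may enlarge the margin faster, and methods that shrink $f_0$ itself are not lazy rules.

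## Appendix introduction

- Appendix A proves (1) and Lemma 4.
- Appendix B proves Lemmas 1–3.
- Appendix C treats system (6) and Lemmas 5–6.
- Appendix D proves Theorem 2.
- Appendix E proves Corollary 1.

Throughout, $\varphi_i=\varphi(x_i)$.

## A Properties of the kernels

### A.1 Proof of (1)

We have $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Both functions have nonnegative Taylor coefficients summing to one, and hence so do $K$ and $Q$.

The series $u\kappa_0(u)=u\kappa_1'(u)$ dominates $\kappa_1(u)-1/\pi$ coefficientwise. Composing with $\rho_{L-2}$ gives $(L-1)K_j\ge Q_j$ for $j\ge1$. Since $L\ge3$, we also have $(L-1)K_0\ge\rho_{L-2}(0)/2\ge1/(2\pi)$.

Finally, $\rho_{l+1}$ dominates $\rho_l/2$, so $Q$ dominates $2^{-(L-2)}\kappa_1$. Thus $Q_1>0$ and $Q$ is not a polynomial. ∎

### A.2 Proof of Lemma 4

Put $Z^2=\|z+\tilde y\mu\|^2/(\|\mu\|^2+\mathbb E\|z\|^2)$. Assumption 1 gives $\|\mu\|^2=O(d)$. By Bernstein's inequality and sub-Gaussianity, for each fixed $\delta>0$,
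$$|Z-1|\le\delta\quad\text{and}\quad|\langle z,\mu\rangle|\le\delta\sqrt d\,\|\mu\|$$
outside an event of probability $e^{-\Omega(d)}$. Since
$$v=\frac{\sqrt{\gamma_d}}Z\Big(\tilde y+\frac{\langle z,\mu\rangle}{\|\mu\|^2}\Big),\tag{10}$$
we obtain $\mathbb P(|v^2-\gamma|>\delta)\le e^{-\Omega(d)}$ for each fixed $\delta>0$.

Let $b=\langle x^\perp,x'^\perp\rangle$. Given $z'$, the variable $\langle z^\perp,z'^\perp\rangle$ has sub-Gaussian norm $O(\|z'\|)$. Together with the concentration of $Z$ and the bound $|b|\le1$, this gives $\mathbb Eb^{2k+2}=O(d^{-k-1})$.

Now expand $K(\langle x,x'\rangle)=\sum_{p,q}K_{pq}(vv')^pb^q$. The absolute values of the terms sum to at most one, because $|vv'|+|b|\le1$. Fix $\gamma<\gamma_1<\gamma_2<1$, and suppose $v^2,v'^2\le\gamma_1$.

- The terms with $q>k$ total at most $(|b|/(1-\gamma_1))^{k+1}$ in absolute value. If $|b|\le1-\gamma_1$, compare with $\sum K_{pq}\gamma_1^p(1-\gamma_1)^q=1$. Otherwise the bound exceeds one.
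- The terms with $q\le k$ and $p>\log^2d$ total at most $(\gamma_1/\gamma_2)^{\log^2d}(1-\gamma_2)^{-k}=d^{-\omega(1)}$. Here we compare with $\sum K_{pq}\gamma_2^p(1-\gamma_2)^q=1$.

This proves the second-moment bound. On the diagonal, the terms with $q>k$ sum to the expression (5) for $\lambda$, with $v^2$ in place of $\gamma$. Continuity proves the diagonal bound. The argument for $Q$ is identical.

Under Assumption 2, the left side of (7) is therefore $o(n)+O(n^2d^{-k-1})=o(n)$.

Choose $\nu$ in the coordinate $(p,q)=(1,0)$ so that $\langle\nu,\varphi(x)\rangle=v/\sqrt{\gamma_d}$. Then $\|\nu\|^2=1/(K_1\gamma_d)=o(n)$. Equation (10) and $\|\mu\|\to\infty$ give $\mathbb E(v/\sqrt{\gamma_d}-\tilde y)^2\to0$. The exceptional event contributes at most $O(d)e^{-\Omega(d)}$. ∎

## B Proofs for the lemmas in Section 3.4

### B.1 Proof of Lemma 1

Write $f=f_w$. Given $x$, each label has probability at least $\eta$, and $\ell(-|s|)\ge|s|$. Hence
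$$\eta\,\mathbb E_P|f(x)|\le\mathcal L(f).\tag{11}$$

Condition on $\mathcal F$ and a test pair $(x,\tilde y)$. Then $f(x)$ is Gaussian, with some mean $\bar f$ and variance $V$. The variance is a Schur complement of the $Q$-Gram matrix of $x_1,\dots,x_n,x$. It is therefore at least that matrix's minimum eigenvalue, so $\mathbb P(V<\sigma_0^2)\le1/8$.

Put $b=8\,\mathbb E[\mathcal L(f)1_E]/\eta$. Conditional Jensen and (11) give $\mathbb E[|\bar f|1_E]\le b/8$. Thus the event $E\cap\{|\bar f|\le b,\ V\ge\sigma_0^2\}$ has probability at least $1/4$. On this event, the conditional probability that $\tilde yf(x)<0$ is at least $\Phi(-b/\sigma_0)$.

The claim follows from $\mathrm{err}(f)\ge\eta+\theta\,\mathbb P_{x,\tilde y}(\tilde yf(x)<0)$. ∎

### B.2 Proof of Lemma 2

Apply the first part of Lemma 4 with $k=\lceil2C_0\rceil$. The off-diagonal part of each high-degree Gram matrix has expected squared Frobenius norm $O(n^2d^{-k-1})=o(1)$. By a union bound, its diagonal entries converge uniformly in probability to the corresponding positive constant in (5). The low-degree Gram matrices are positive semidefinite, which completes the proof. ∎

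### B.3 Proof of Lemma 3

We shift the comparator by the step size, as in Wu et al. (2024). Let $u$ be the minimum-norm vector with $y_if_u(x_i)=R+a/2$ for all $i$. Then $\|u\|\le\sqrt{n/\lambda_0}\,(R+a/2+F)$.

If the example used at step $j$ currently has margin $s$, then
$$\begin{aligned}\|w_j-u\|^2-\|w_{j-1}-u\|^2&=2a_jg(s)(s-R-a/2)+a_j^2g(s)^2\\&\le2a_jg(s)(s-R)\le2a_j\big(\ell(R)-\ell(s)\big).\end{aligned}$$
Since $t\ell(R)\le1$, summing gives $\|w-u\|^2\le\|u\|^2+2n$. The norm bound follows because $\lambda_0\le1\le R$.

For gradient flow, convexity gives $\frac d{dt}\|w_t-u\|^2\le2n(\ell(R)-\hat{\mathcal L}(f_t))$, with $u$ and $R$ held fixed. This yields the same norm bound. Since the loss decreases, it also yields $2nt\,\hat{\mathcal L}(f_t)\le\|u\|^2+2n$. ∎

## C Proofs for the lemmas in Section 4

### C.1 Well-posedness of (6)

For a bounded measurable function $c(\xi,G)$, define
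$$\Psi(s,c)=\mathbb E[\xi\,g(\xi s+\sigma G+\lambda c)].$$
As $s$ increases, $\Psi$ decreases strictly from $1-\eta$ to $-\eta$. It therefore has a unique root $s(c)$.

If $\|c-c'\|_\infty\le\delta$, checking both values of $\xi$ gives $\Psi(s+\lambda\delta,c')\le\Psi(s,c)$. Hence $|s(c)-s(c')|\le\lambda\|c-c'\|_\infty$. Thus (6) is a globally Lipschitz differential equation for $c_t$ in the supremum norm, and it has a unique global solution. The stated bounds follow from $0\le g\le1$. ∎

### C.2 Proof of Lemma 5

Realize $f_0$ as a sum of independent Gaussian processes with covariances $Q_{\rm lo}$ and $Q_{\rm hi}$. The first is $\langle w_{\rm lo},\varphi\rangle$, where $w_{\rm lo}$ has $N$ independent Gaussian coordinates with variances $Q_{p+q}/K_{p+q}\le2\pi L$. We interpret $0/0$ as zero. Thus $\mathbb E\|w_{\rm lo}\|^2=O(N)=o(n)$.

Given the data, the vector $(y_if_{\rm hi}(x_i))_i$ is centered Gaussian with covariance $\Gamma=\mathrm{diag}(y)\,\mathbf Q_{\rm hi}\,\mathrm{diag}(y)$. Write it as $\Gamma^{1/2}(G_i)_i$, enlarging the probability space if $\Gamma$ is singular. The vector $(G_i)_i$ is conditionally standard Gaussian, so it is independent of the data. By (7),
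$$\mathbb E\|\Gamma^{1/2}-\sigma I\|_F^2\le\sigma^{-2}\,\mathbb E\|\Gamma-\sigma^2I\|_F^2=o(n).\qquad∎$$

### C.3 Proof of Lemma 6

Rescale so that $|\varepsilon_i|\le1$. For any positive semidefinite matrix $W$ determined by the inputs, the conditional mean of $\varepsilon^\top W\varepsilon$ is at most $\operatorname{tr}W$. This gives $\mathbb E\|S\varepsilon\|^2\le n$. It also bounds the two quantities in (8) by $\mathbb E\|\mathbf K_{\rm hi}-\lambda I\|_F^2$ and $n\,\mathbb EK_{\rm hi}(x,x')^2$. Lemma 4 proves (8).

For (9), we discard examples of high leverage. The idea that changing a few rows controls all leverage scores comes from Cohen et al. (2015). For $\mathcal I\subseteq[n]$, let $U_{\mathcal I}$ have rows $\varphi_{\rm lo}(x_i)^\top$ for $i\in\mathcal I$, and zero rows elsewhere. Put
$$A_{\mathcal I}=I_N+U_{\mathcal I}^\top U_{\mathcal I},\qquad H_{\mathcal I}=U_{\mathcal I}A_{\mathcal I}^{-1}U_{\mathcal I}^\top .$$

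Start from $\mathcal I=[n]$. As long as some $i$ has $(H_{\mathcal I})_{ii}>\log^{-2}d$, delete one such $i$. This multiplies $\det A_{\mathcal I}$ by $1-(H_{\mathcal I})_{ii}$. Since $0\le\log\det A_{\mathcal I}\le N\log(1+n)$, the number of deletions is at most
$$N\log(1+n)\log^2d=O(d^k\log^5d)=o(n).$$

Let $U,A,H$ be the final matrices. Then $0\preceq H\preceq I$ and $\operatorname{rank}H\le N$. Also $\sum_jH_{ij}^2\le H_{ii}\le\log^{-2}d$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\|H\varepsilon\|_\infty\le\frac{\sqrt{2\log(2n)}}{\log d}=o(1).$$

Using $U^\top(I-H)=A^{-1}U^\top$, the vector in the second part of (9) equals
$$A^{-1}U^\top\varepsilon+\sum_{i\notin\mathcal I}\varepsilon_i\varphi_{\rm lo}(x_i)-SH\varepsilon .$$
The first two terms have conditional second moments at most $\operatorname{tr}(A^{-1}(A-I)A^{-1})\le N$ and $n-|\mathcal I|$. The third has conditional second moment at most
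$$\operatorname{tr}(H\mathbf K_{\rm hi}H)\le\lambda N+\sqrt N\,\|\mathbf K_{\rm hi}-\lambda I\|_F .$$
All three bounds have expectation $o(n)$. ∎

## D Proof of Theorem 2

Convexity makes $\|\dot w_t\|$ nonincreasing, and $\int_0^\infty\|\dot w_t\|^2dt\le n\hat{\mathcal L}(f_0)$. Therefore
$$\|\dot w_t\|^2\le n\hat{\mathcal L}(f_0)/t,\qquad\|w_t\|^2\le nt\,\hat{\mathcal L}(f_0),\tag{12}$$
where $\hat{\mathcal L}(f_0)=O_P(1)$. Write $T=t_d$, and denote the true training margins by $\hat M_{\tau,i}=y_if_\tau(x_i)$.

### D.1 Proof of part (a)

Here $T$ eventually stays in a compact subset of $(0,\infty)$. All suprema below are over $\tau\in[0,T]$.

**The comparison path.** Put $M_{\tau,i}=M_\tau(\xi_i,G_i)$ and $\varepsilon_{\tau,i}=y_ic_\tau(\xi_i,G_i)$. Then
$$\dot\varepsilon_{\tau,i}=\tilde y_i\,\xi_i\,g(M_{\tau,i}).$$
The pairs $(\xi_i,G_i)$ are i.i.d. and independent of $(x_i,\tilde y_i)_{i\le n}$. The constraint in (6) therefore shows that $\dot\varepsilon_\tau$ and $\varepsilon_\tau$ are centered. Define
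$$\bar w_\tau=-w_{\rm lo}+s_\tau\nu+S\varepsilon_\tau,\qquad r_{\tau,i}=y_if_{\bar w_\tau}(x_i)-M_{\tau,i}.$$
The residual splits as
$$r_{\tau,i}=\big(y_if_{\rm hi}(x_i)-\sigma G_i\big)+s_\tau y_i\big(\langle\nu,\varphi_i\rangle-\tilde y_i\big)+y_i\big((\mathbf K_{\rm hi}-\lambda I)\varepsilon_\tau\big)_i .$$
Write $\varepsilon_\tau$ as the integral of its derivative. Lemmas 4–6 then give
$$\sup\|r_\tau\|_2=o_P(\sqrt n),\qquad\sup\|\bar w_\tau\|=O_P(\sqrt n),\qquad\|\bar w_0\|=o_P(\sqrt n).$$

**A priori bounds.** Put $\Delta_\tau=w_\tau-\bar w_\tau$ and
$$\delta_{\tau,i}=y_i\langle\Delta_\tau,\varphi_i\rangle=\hat M_{\tau,i}-M_{\tau,i}-r_{\tau,i}.$$
By (12), $\sup\|w_\tau\|=O_P(\sqrt n)$. The training loss decreases, so (4) gives $\sup\mathcal L(f_\tau)=O_P(1)$. By (11), $\sup\mathbb E_P|f_\tau|=O_P(1)$. Applying (4) again, with $\psi=|f_0(x)+s|-|f_0(x)|$, gives $\sup\|\hat M_\tau\|_1=O_P(n)$. Also $\sup\|M_\tau\|_1=O_P(n)$ directly from (6). Consequently,
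$$\sup\|\Delta_\tau\|=O_P(\sqrt n),\qquad\sup\|\delta_\tau\|_1=O_P(n).\tag{13}$$

**The weights stay close.** Let $V_\tau=\dot w_\tau-S\dot\varepsilon_\tau$ and
$$\zeta_\tau=\sum_i(\dot\varepsilon_\tau-H\dot\varepsilon_\tau)_i\,\varphi_i-S\dot\varepsilon_\tau .$$
Substituting (3) gives the identity
$$\langle\Delta_\tau,V_\tau\rangle=\sum_i\big(g(\hat M_{\tau,i})-g(M_{\tau,i})\big)\delta_{\tau,i}+\sum_iy_i(H\dot\varepsilon_\tau)_i\,\delta_{\tau,i}+\langle\Delta_\tau,\zeta_\tau\rangle .$$
Define
$$J_\tau=\sum_i|g(\hat M_{\tau,i})-g(M_{\tau,i})|\,|\hat M_{\tau,i}-M_{\tau,i}| .$$
Since $g$ is decreasing with values in $[0,1]$,
$$\langle\Delta_\tau,V_\tau\rangle+J_\tau\le\mathcal E_\tau:=\|r_\tau\|_1+\|H\dot\varepsilon_\tau\|_\infty\|\delta_\tau\|_1+\|\Delta_\tau\|\,\|\zeta_\tau\|.\tag{14}$$
By (9), (13) and Fubini's theorem, both $\int_0^T\mathcal E_\tau\,d\tau$ and $\mathcal E_T$ are $o_P(n)$.

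For almost every $\tau$, we have $\dot\Delta_\tau=V_\tau-\dot s_\tau\nu$ with $|\dot s_\tau|\le\lambda$. Hence
$$\frac12\frac d{d\tau}\|\Delta_\tau\|^2\le\mathcal E_\tau+\lambda\|\nu\|\,\|\Delta_\tau\| .$$
Integrating gives $\|\Delta_T\|=o_P(\sqrt n)$.

**The training margins are close.** By (12) and Lemma 6, $\|V_T\|=O_P(\sqrt n)$. Thus (14) gives
$$J_T\le\mathcal E_T+\|\Delta_T\|\,\|V_T\|=o_P(n).$$
Fix $b,h>0$. Every index with $|M_{T,i}|\le b$ and $|\hat M_{T,i}-M_{T,i}|\ge h$ contributes to $J_T$ at least a positive constant depending only on $b$ and $h$. So there are $o_P(n)$ such indices. The expected fraction of indices with $|M_{T,i}|>b$ tends to zero as $b\to\infty$, uniformly in $d$. It follows that
$$\frac1n\sum_i\min\{1,|\hat M_{T,i}-M_{T,i}|\}=o_P(1).$$
The law of large numbers and continuity of $M_t$ in $t$ prove the claim about training margins.

**The test outputs are close.** The last display and the bound on $r_T$ give $\frac1n\sum_i\min\{1,|\delta_{T,i}|\}=o_P(1)$. Apply (4) with $\psi=\min\{1,|s|\}$, using $\|\Delta_T\|=o_P(\sqrt n)$. We obtain $\langle\Delta_T,\varphi(x)\rangle=o_P(1)$ at a fresh test point. Lemma 4 and (8) now give
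$$\tilde yf_T(x)=s_t+\tilde yf_{\rm hi}(x)+o_P(1).\tag{15}$$

For two independent test pairs, Lemma 4 shows that $(\tilde yf_{\rm hi}(x),\tilde y'f_{\rm hi}(x'))$ converges in law to $\mathcal N(0,\sigma^2I_2)$. Their label flips are independent of everything else. Hence the first and second moments of $\mathrm{err}(f_T)$ converge to $\eta+\theta\Phi(-s_t/\sigma)$ and its square. This proves convergence in probability. ∎

### D.2 Proof of part (b)

**A dual certificate.** Put $\beta_i=(1-\theta\xi_i)/\lambda$. The vector with entries $\varepsilon_i=y_i\beta_i=\tilde y_i(\xi_i-\theta)/\lambda$ is centered. Define
$$\beta_i'=\beta_i-y_i(H\varepsilon)_i,\qquad u'=\sum_i\beta_i'y_i\varphi_i,\qquad u=\theta\nu+S\varepsilon .$$
By (9) and Lemma 2, with probability tending to one, all $\beta_i'$ lie in $[\eta/\lambda,3/\lambda]$ and $\lambda_0\ge c_0$. We work on this event. Lemmas 4 and 6 give $\|u\|=O_P(\sqrt n)$ and $\|u-u'\|=o_P(\sqrt n)$.

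Since $\theta\xi_i+\lambda\beta_i=1$, the same lemmas give
$$\sum_i\big(y_i\langle u,\varphi_i\rangle-1\big)^2=o_P(n).\tag{16}$$
Add to $u$ the minimum-norm vector that corrects these residuals. The result $u^*$ satisfies $y_i\langle u^*,\varphi_i\rangle=1$ for all $i$, and $\|u^*-u\|=o_P(\sqrt n)$. In particular,
$$\omega:=\|u^*-u'\|/\sqrt n=o_P(1).$$
Similarly, choose $u_0$ with $\langle u_0,\varphi_i\rangle=-f_0(x_i)$ for all $i$ and $\|u_0\|=O_P(\sqrt n)$.

**Comparison at all times.** Put $R_\tau=\log(\tau+6/\lambda)$, so that $\dot R_\tau=e^{-R_\tau}$. In this subsection, let
$$\Delta_\tau=w_\tau-u_0-R_\tau u^*,\qquad\delta_{\tau,i}=y_i\langle\Delta_\tau,\varphi_i\rangle=\hat M_{\tau,i}-R_\tau .$$
Then
$$\frac12\frac d{d\tau}\|\Delta_\tau\|^2\le\sum_i\big(g(R_\tau+\delta_{\tau,i})-e^{-R_\tau}\beta_i'\big)\delta_{\tau,i}+e^{-R_\tau}\omega\sqrt n\,\|\Delta_\tau\| .$$
We claim that each summand is at most $C_\lambda e^{-R_\tau}$, where $C_\lambda=(3/\lambda)\log(6/\lambda)$. Dropping indices, there are two cases.

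- If $\delta\ge0$, the summand is at most $e^{-R}\delta e^{-\delta}\le e^{-R}$.
- If $\delta<0$, use $g(R+\delta)\ge\frac12\min\{1,e^{-R+|\delta|}\}$ and $e^{-R}\beta'\le\frac12$. The summand can be positive only if $e^{|\delta|}<2\beta'$. It is then at most $e^{-R}\beta'\log(2\beta')$.

Write $R=R_T\to\infty$ and $\Lambda=\sup_{\tau\le T}\|\Delta_\tau\|$. Integrating gives
$$\Lambda^2\le\|\Delta_0\|^2+2R\big(C_\lambda n+\omega\sqrt n\,\Lambda\big).$$
Since $\|\Delta_0\|=O_P(\sqrt n)$, we conclude that $\Lambda=o_P(\sqrt n\,R)$.

**The training margins equalize.** Lemma 3 gives $\hat{\mathcal L}(f_T)=O_P(R^2e^{-R})$. Put $R'=R-2\log R\ge0$. Concavity of the logarithm gives
$$(R'-s)_+\le\log(1+e^{R'}e^{-s})\le e^{R'}\ell(s).$$
The negative parts of $\delta_{T,i}$ therefore satisfy
$$\sum_i(\delta_{T,i})_-\le2n\log R+ne^{R'}\hat{\mathcal L}(f_T)=o_P(nR).$$
On the other hand, $\sum_i\beta_i'\delta_{T,i}=\langle\Delta_T,u'\rangle=o_P(nR)$. The weights $\beta_i'$ are bounded above and below by positive constants. Hence $\|\delta_T\|_1=o_P(nR)$.

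By Jensen's inequality, $\hat{\mathcal L}(f_T)\ge\ell(R+o_P(R))$. Together with the upper bound, this proves $\hat{\mathcal L}(f_T)=T^{-1+o_P(1)}$.

**The test outputs.** Consider
$$w_T/R-u=\Delta_T/R+u_0/R+(u^*-u).$$
This vector has norm $o_P(\sqrt n)$. Its inner products with $\varphi_1,\dots,\varphi_n$ have $\ell^1$-norm $o_P(n)$, by the bound on $\delta_T$, the definition of $u_0$, and (16). Applying (4) with $\psi=|s|$ gives
$$\mathbb E_x|\langle w_T/R-u,\varphi(x)\rangle|=o_P(1).$$
Lemma 4 and (8) give $\mathbb E|\langle u,\varphi(x)\rangle-\theta\tilde y|\to0$. Also $\mathbb E|f_0(x)|/R\to0$ and $R\sim\log T$. This proves the stated $L^1$ convergence. Since $\theta>0$, it implies $\mathrm{err}(f_T)\to\eta$. ∎

### D.3 Proof of part (c)

Let $t_j\to\infty$ be arbitrary. For each fixed $j$, (15) shows that $\tilde yf_{t_j}(x)-s_{t_j}$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma\le1$. Choose dimensions $d_1<d_2<\cdots$ such that, at dimension $d_j$,
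$$\mathbb P\big(|\tilde yf_{t_j}(x)-s_{t_j}|\le2\big)\ge\tfrac12 .$$
Along these dimensions, part (b) gives $\tilde yf_{t_j}(x)/\log t_j\to\theta$ in probability. Therefore $s_{t_j}/\log t_j\to\theta$. The error rate follows from $\log\Phi(-s)\sim-s^2/2$.

For the dependence on depth, we use that $1-\rho_l(u)\sim9\pi^2/(2l^2)$ for each fixed $u\in[0,1)$ (Hayou et al., 2019). Fix $b\in(\gamma,1)$. Applying this at $\gamma$ and at $b$ gives
$$\sum_{q\ge1}\frac{Q^{(q)}(\gamma)}{q!}(b-\gamma)^q=Q(b)-Q(\gamma)=o(L^{-2}).$$
All terms are nonnegative, so $Q^{(q)}(\gamma)=o(L^{-2})$ for each fixed $q\ge1$. By (5),
$$\sigma^2=1-Q(\gamma)-o(L^{-2})\sim\frac{9\pi^2}{2L^2}.\qquad∎$$

## E Proof of Corollary 1

Suppose $t_d$ is bounded along a subsequence. Theorem 1(b) then keeps $\mathbb E\,\mathrm{err}(f_{t_d})-\eta$ bounded away from zero along it. Since the error is bounded, convergence to $\eta$ in probability forces $t_d\to\infty$. Lemmas 2 and 3 then give $\hat{\mathcal L}(f_{t_d})\to0$. This proves the first claim and the implication $1\Rightarrow3$.

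Under Assumption 2, Theorem 2(b) gives $3\Rightarrow1$ and $3\Rightarrow2$. It remains to show that statement 2 fails along any subsequence with $t_d\to t\in[0,\infty)$.

If $t>0$, the bound $c_t\le t$ gives
$$\mathbb P(M_t<0)\ge\Phi\big(-(|s_t|+\lambda t)/\sigma\big)>0 .$$
By Theorem 2(a), the training error stays bounded away from zero in probability.

If $t=0$, then (12) gives $\|w_{t_d}\|=o_P(\sqrt n)$. Apply (4), and the law of large numbers at $f_0$, to the ramp loss $\min\{1,(-yf(x))_+\}$. This gives
$$\widehat{\mathrm{err}}(f_{t_d})\ge P\big(yf_{t_d}(x)\le-1\big)-o_P(1)\ge\eta\,P\big(|f_{t_d}(x)|\ge1\big)-o_P(1).$$
As in Appendix B.1, $f_{t_d}(x)$ is conditionally Gaussian, and its variance is at least $c_0$ with probability tending to one. Hence
$$\liminf\,\mathbb E\,\widehat{\mathrm{err}}(f_{t_d})\ge\eta\,\Phi(-1/\sqrt{c_0})>0.\qquad∎$$
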